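# Distributed Nyström Kernel Learning with Few Rounds of Center Selection: Minimax Rates under Kernel Access, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many training inputs distributed kernel regression must disclose as Nyström centers when they are selected in $L$ adaptive rounds. The $N$ i.i.d. samples are split evenly among $p$ processors, the kernel is bounded, and the standard assumptions hold with regularity $r\in[1/2,1]$ and capacity $\gamma\in(0,1]$. We consider all protocols that access inputs only through kernel values. They may exchange unlimited numerical messages and use any prediction rule. With $m$ disclosed inputs, $n=N/p$ and $\theta=(1-\gamma)^L$, their minimax expected squared error is, up to logarithmic factors,
$$N^{-\frac{2r}{2r+\gamma}}+\max\{n,\ n^{\theta}m^{(1-\theta)/\gamma}\}^{-2r}.$$
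Suppose that $\gamma<1$ and that $p$ exceeds the bound $N^{\frac{2r+\gamma-1}{2r+\gamma}}$ of Yin et al. (2021) by a polynomial factor. Then, for each fixed $L$, one more selection round saves polynomially many centers, and no amount of gradient communication can replace it. To keep the optimal rate with $N^{\frac{\gamma}{2r+\gamma}}\operatorname{polylog}N$ centers, $\Theta(\log\log N)$ rounds are necessary and sufficient.

## 1. Introduction

Kernel ridge regression (KRR) is statistically optimal under standard assumptions (Caponnetto & De Vito, 2007), but it needs the kernel value of every pair of inputs. When data are distributed, a kernel value between two processors can be computed only after an input leaves its owner.

Yin et al. (2021) limit this disclosure by sharing $m$ uniformly drawn Nyström centers and then exchanging only estimators and gradients. Their theorems state the optimal rate $N^{-2r/(2r+\gamma)}$ for $m\gtrsim N^{1/(2r+\gamma)}$, with the number of processors restricted in terms of
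$$p_*=N^{\frac{2r+\gamma-1}{2r+\gamma}}.$$
The restriction is $p\lesssim p_*$ in expectation, and $p\lesssim p_*^{(M+1)/(M+2)}$ in probability after $M$ gradient rounds. All of those rounds take place after the centers have been fixed. We ask how far $p$ and $m$ can be improved when communication is also used to select the centers.

Our main result is a lower bound for every protocol that sees inputs only through kernel values and discloses them in $L$ batches. It holds even if all labels and local kernel matrices are public and the test point is shown to every processor. A rescheduled form of leverage score sampling matches it up to logarithms. For $p$ polynomially larger than $p_*$, the critical number of centers is
$$m_L=N^{\frac{\gamma}{2r+\gamma}}\Big(\frac p{p_*}\Big)^{\frac{\gamma\theta}{1-\theta}},\qquad\theta=(1-\gamma)^L.\tag{1}$$
For $\gamma<1$, we also determine, up to an additive constant, how many rounds bring the number of centers within logarithmic factors of $N^{\gamma/(2r+\gamma)}$.

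Sections 2 and 3 cover earlier work and the model. Section 4 describes the algorithm, Section 5 states the bounds, and Section 6 evaluates them in an example. All proofs are in the supplement.

## 2. Related Work

**Nyström methods.** Rudi et al. (2015) obtain optimal rates with about $1/\lambda$ uniform centers, where $\lambda$ is the regularization parameter. With leverage score sampling, the effective dimension suffices up to logarithms. The scores can be approximated in two passes (Alaoui & Mahoney, 2015), recursively (Musco & Musco, 2017), or by merging local dictionaries (Calandriello et al., 2017).

The closest algorithm is BLESS (Rudi et al., 2018), which lowers $\lambda$ geometrically in $\Theta(\log(1/\lambda))$ stages. Its authors note that a step from $\lambda'$ to $\lambda$ costs a factor $\lambda'/\lambda$ in oversampling. Our upper bound uses their sampler and preconditioner, with a local initialization and a faster schedule.

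**Distributed learning.** Divide-and-conquer KRR is analyzed by Zhang et al. (2015), and limits on $p$ for the averaged estimator appear in Shang & Cheng (2017) and Liu et al. (2018). Lin et al. (2020) add Newton–Raphson communication, implemented by sharing inputs. Yin et al. (2021) and Li et al. (2023) use shared centers. These results concern particular estimators.

**Lower bounds.** The closest lower bounds are those of Cesa-Bianchi et al. (2015) and Fernández et al. (2019), who count the kernel entries read by an algorithm that returns a coefficient vector. We adopt their view of the kernel as an oracle and their use of orthogonal blocks. Wang & Zhang (2013) and Chen et al. (2022) give lower bounds for column approximations of a matrix. To our knowledge, the dependence of the learning rate on the number of selection rounds has not been determined before.

Two further ideas are borrowed. Moment matching, including its Chebyshev form, comes from support size estimation (Raskhodnikova et al., 2009; Wu & Yang, 2019). Instances with one layer per round are common in adaptivity lower bounds (Balkanski & Singer, 2018), and doubly logarithmic schedules are familiar from batched bandits (Perchet et al., 2016).

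## 3. Background

Let $(x_i,y_i)_{i\le N}$ be i.i.d. from $\rho$ on $\mathbf X\times\mathbb R$. Each of the $p$ processors holds $n=N/p$ samples, according to a fixed partition of $[N]$. The kernel $K$ is measurable, satisfies $K(x,x)\le1$, and has a separable RKHS $\mathcal H$. Write $K_x=K(x,\cdot)$ and
$$C=\mathbb E\,K_x\otimes K_x,\qquad C_N=\frac1N\sum_iK_{x_i}\otimes K_{x_i},\qquad v=\frac1N\sum_iy_iK_{x_i}.$$
The empirical covariance of processor $j$ is $C^{(j)}$. We write $A_\lambda=A+\lambda I$, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho_{\mathbf X})$.

### 3.1. KRR with Nyström

Let $P$ be the orthogonal projection onto the span of the kernel functions of the centers. The Nyström estimator is $(PC_NP+\lambda I)^{-1}Pv$. Half the gradient of its objective at $f\in\operatorname{ran}P$ is $P(C_Nf+\lambda f-v)$. This is an average of local terms, each described by one number per center.

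### 3.2. Protocols with Rounds of Center Selection

For $S\subset[N]$, the *view* $V(S)$ consists of:

- the set $S$ and all $N$ labels;
- $K(x_i,x_{i'})$ for all $i,i'$ on the same processor;
- $K(x_i,x_{i'})$ for all $i\in S$ and $i'\in[N]$.

**Definition 1.** An *$(m,L)$-protocol* draws a seed independently of the data and selects
$$\emptyset=S_0\subset S_1\subset\dots\subset S_L,\qquad|S_L|\le m,$$
where $S_l$ is a measurable function of the seed and $V(S_{l-1})$. Its prediction $\hat f(x)$ is any measurable function of the seed, $V(S_L)$, $K(x,x)$ and $(K(x,x_i))_{i\le N}$.

Only the movement of inputs is charged, so any number of gradient or Hessian exchanges is free. The algorithms DKRR-NY, DKRR-NY-PCG and DKRR-NY-CM of Yin et al. (2021) are $(m,1)$-protocols for every $M$, including their communication at test time. For $p=N$, the definition covers every method that reads the diagonal and $m$ columns of the kernel matrix in $L$ batches.

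Methods that inspect the coordinates of an input, such as random features or synthetic centers, lie outside the model.

## 4. DKRR-NY with Adaptive Centers (DKRR-NY-AC)

### 4.1. Motivation

Suppose the covariance is known up to resolution $\lambda'$. The unresolved part has trace at most of order $(\lambda')^{1-\gamma}$, so sampling about $(\lambda')^{1-\gamma}/\lambda$ points from it improves the resolution to $\lambda$. One batch of $m$ centers therefore moves $\lambda'$ to about $(\lambda')^{1-\gamma}/m$. Local data give resolution about $1/n$ without any disclosure.

Iterating $L$ times suggests the resolution $1/T$, where
$$T=n^\theta T_\infty^{1-\theta}=\max\{n,\ n^\theta m^{(1-\theta)/\gamma}\},\qquad T_\infty=\max\{n,m^{1/\gamma}\}.\tag{2}$$
Below we write $\theta_l=(1-\gamma)^l$, with $\theta_0=1$.

### 4.2. The Algorithm

First replace $L$ by $\min\{L,\lceil\log N\rceil\}$. With $Q$ and $R$ as in Section 5.1, set
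$$t=4\log N,\qquad\lambda_*=N^{-\frac1{2r+\gamma}},\qquad\mu=\frac m{577(2Q+1)tL},$$
$$\lambda_l=\max\Big\{\lambda_*,\ (16t/n)^{\theta_l}\mu^{-(1-\theta_l)/\gamma}\Big\}.$$

**Algorithm 1 (DKRR-NY-AC).**

*Local case: $n\ge1/\lambda_*$ or $\mu<n^\gamma$.* Disclose nothing and put $\lambda=\max\{\lambda_*,2/n\}$. Each processor starts from $f_0=0$ and makes one pass over its samples:
$$f_i=f_{i-1}-\frac1{n\lambda}\big(f_{i-1}(x_i)-y_i\big)K_{x_i},\qquad i=1,\dots,n.$$
Predict with the average of $f_1,\dots,f_n$ over all processors.

*Nyström case: otherwise.* For $l=1,\dots,L$:

1. **Local processor $j$:** let $A=C^{(j)}$ if $l=1$, and $A=\hat C_{l-1}$ otherwise. Put each local index $i$ into $I_l$ independently with probability
$$\pi_{l,i}=\min\Big\{1,\ \frac{48t}N\frac{\lambda_{l-1}}{\lambda_l}\langle K_{x_i},A_{\lambda_{l-1}}^{-1}K_{x_i}\rangle\Big\}.$$
2. **Global processor:** if $|I_l|>m/L$, stop and predict $0$. Otherwise broadcast the selected inputs and their probabilities. They define
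$$\hat C_l=\frac1N\sum_{i\in I_l}\pi_{l,i}^{-1}K_{x_i}\otimes K_{x_i}.$$

Finally take $\lambda=\lambda_L$, use $I_L$ as the centers, and run $M=\lceil2\log N\rceil$ gradient rounds from $f^0=0$:
$$f^k=f^{k-1}-\tfrac12(\hat C_L+\lambda I)^{-1}P\big(C_Nf^{k-1}+\lambda f^{k-1}-v\big).\tag{3}$$
Predict with $f^M$ clipped to $[-R,R]$.

By the Woodbury identity, the scores depend only on kernel values in the current view. Hence this is an $(m,L)$-protocol.

### 4.3. Complexity Analysis

In the Nyström case, each processor needs time $O(n^3+m^3+nm^2+M(nm+m^2))$ and space $O(n^2+m^2)$. Besides the centers, it communicates $O(m\log N)$ numbers. We claim no optimality for time or space.

## 5. Theoretical Analysis

### 5.1. Basic Assumptions

Fix $r\in[1/2,1]$, $\gamma\in(0,1]$ and $Q,R,b,\sigma>0$. Let $\mathcal P$ be the class of problems $(\mathbf X,K,\rho)$ from Section 3 that satisfy the four assumptions used by Yin et al. (2021).

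**Assumption 1.** The risk $\mathbb E(f(x)-y)^2$ has a minimizer $f_{\mathcal H}$ over $\mathcal H$.

**Assumption 2.** $\mathbb E[|y-f_{\mathcal H}(x)|^k\mid x]\le\frac12k!\,b^{k-2}\sigma^2$ for all integers $k\ge2$.

**Assumption 3.** $\mathcal N(\lambda):=\operatorname{Tr}(C_\lambda^{-1}C)\le Q\lambda^{-\gamma}$ for all $\lambda>0$.

**Assumption 4.** $f_{\mathcal H}=C^{r-1/2}\varphi$ for some $\varphi$ with $\|\varphi\|_{\mathcal H}\le R$.

Throughout, $p$ divides $N$, $1\le m\le N$ and $L\ge1$. The positive constants $c,c',N_0$ depend only on $r,\gamma,Q,R,b,\sigma$. In particular, they do not depend on $p$, $m$ or $L$.

### 5.2. Lower Bound for All Protocols

**Theorem 1.** *Let $N\ge N_0$ and let $T$ be given by (2). Every $(m,L)$-protocol satisfies*
$$\sup_{\mathcal P}\ \mathbb E\|\hat f-f_{\mathcal H}\|_\rho^2\ \ge\ c\Big(N^{-\frac{2r}{2r+\gamma}}+\frac{T^{-2r}}{(\log N)^{27+20/\gamma}}\Big).$$
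*The second term is forced by one problem with noiseless labels, which depends on $N,p,m,L$ but not on the protocol.*

*Proof.* See Appendix B. ∎

The hard problem consists of orthogonal cells arranged in levels of decreasing probability. In round $l$, the undiscovered cells of level $l-1$ act as decoys, so most cells of level $l$ receive no center.

Missing a cell does not by itself cause an error, because a predictor could average the labels of the points that resemble the test point. We therefore give each cell an internal structure. Unless the cell contains a center, certain test points with different labels generate almost the same observations.

### 5.3. Learning Rate of DKRR-NY-AC

**Theorem 2.** *For $N\ge N_0$, Algorithm 1 satisfies*
$$\sup_{\mathcal P}\ \mathbb E\|\hat f-f_{\mathcal H}\|_\rho^2\ \le\ c'\Big(N^{-\frac{2r}{2r+\gamma}}+\Big(\frac{(\log N)^{1+2/\gamma}}T\Big)^{2r}\Big).$$
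*If $p\le p_*$, it discloses no input and the second term can be dropped.*

*Proof.* See Appendix C. ∎

### 5.4. Optimal Numbers of Centers and Rounds

**Corollary 1.** *Let $N\ge N_0$ and $p\ge p_*$, and let $m_L$ be given by (1).*

*(a) If $m\ge m_L(\log N)^{1+2/\gamma}$, Algorithm 1 has expected error $O(N^{-2r/(2r+\gamma)})$ on $\mathcal P$.*

*(b) Let $\epsilon>0$. If $p\ge p_*N^\epsilon$ and $m\le m_LN^{-\epsilon}$, every $(m,L)$-protocol has worst-case expected error at least $cN^{-2r/(2r+\gamma)+2r\epsilon}(\log N)^{-27-20/\gamma}$.*

**Corollary 2.** *Fix $\gamma<1$, $\epsilon>0$, $a\ge2+2/\gamma$ and $a'\ge0$. Let $p\ge p_*N^\epsilon$, $m=\lceil N^{\gamma/(2r+\gamma)}(\log N)^a\rceil$ and*
$$L_*=\frac{\log\log N-\log\log\log N}{\log\frac1{1-\gamma}}.$$
*For large $N$, any $L\ge L_*$ suffices for expected error $O(N^{-2r/(2r+\gamma)})$ on $\mathcal P$. Conversely, an $(m,L)$-protocol with expected error $O(N^{-2r/(2r+\gamma)}(\log N)^{a'})$ on $\mathcal P$ must have $L\ge L_*-O(1)$.*

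*Proof.* See Appendix D. ∎

### 5.5. Comparison with Related Work

*Table 1. Conditions for the optimal rate. Logarithmic factors are omitted from $p$ and $m$.*

| Method | Processors $p$ | Centers $m$ | Selection rounds |
|---|---|---|---|
| DKRR-NY (Yin et al., 2021) | $\le p_*$ | $N^{1/(2r+\gamma)}$ | 1 |
| DKRR-NY-CM (Yin et al., 2021), in probability | $\le p_*^{(M+1)/(M+2)}$ | $N^{1/(2r+\gamma)}$ | 1 |
| FALKON-BLESS (Rudi et al., 2018) | stated for one machine | $N^{\gamma/(2r+\gamma)}$ | $\Theta(\log N)$ |
| Corollary 1, sufficient and necessary in the exponent | $\ge p_*N^\epsilon$ | $m_L$ | any $L$ |
| Corollary 2 ($\gamma<1$), sufficient and necessary | $\ge p_*N^\epsilon$ | $N^{\gamma/(2r+\gamma)}$ | $L_*+O(1)$ |

Within the model, the table shows how far the conditions of Yin et al. can be improved. The restriction on $p$ can be removed at their number of centers. With a single batch, that number has the optimal exponent when $p=N$. For $p_*\le p<N$, a single batch chosen from local scores saves a factor $n^{1-\gamma}$. Once $p\ge p_*N^\epsilon$, every further polynomial saving requires more selection rounds, whatever $M$ is. At $\gamma=1$ we have $m_L=N^{1/(2r+1)}$ for all $L$, so extra rounds save no polynomial factor.

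## 6. An Example

We report no experiments. To show the size of the effect, take $r=\gamma=1/2$, the exponents of first-order Sobolev regression on an interval. The conditions of Yin et al. become $p\lesssim N^{1/3}$ and $m\gtrsim N^{2/3}$. Formula (1) gives the following critical numbers of centers for the class $\mathcal P$.

| | $L=1$ | $L=2$ | $L=3$ | $L\to\infty$ |
|---|---|---|---|---|
| $p=N^{2/3}$ | $N^{1/2}$ | $N^{7/18}$ | $N^{5/14}$ | $N^{1/3}$ |
| $p=N$ | $N^{2/3}$ | $N^{4/9}$ | $N^{8/21}$ | $N^{1/3}$ |

## 7. Conclusions

For protocols with kernel access, the local sample size, the number of centers and the number of selection rounds affect the minimax error, up to logarithms, only through $T$. Unlimited numerical communication does not improve this trade-off, and $O(m\log N)$ numbers per processor attain it. The lower bound is a worst case over kernels and distributions, so particular problems may be easier. We have not optimized the logarithmic factors.

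# SUPPLEMENTARY

## A. Notations and Preliminaries

Logarithms are natural, $\preceq$ is the operator order, and TV is half the $\ell^1$ distance. We always take $N\ge N_0$.

If $X$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^X\le e^{2\mathbb EX}$. Hence
$$\Pr(X\ge2\mathbb EX+u)\le e^{-u}.\tag{4}$$
If $L\ge\log N$, then $\theta\le N^{-\gamma}$. Since $T_\infty\le N^{1/\gamma}$, this gives
$$T_\infty/2\le T\le T_\infty\qquad\text{for }L\ge\log N.\tag{5}$$

**Proposition 1** (Hsu et al., 2011, Theorem 4). *Let $X_i$ be independent centered symmetric matrices with $\lambda_{\max}(X_i)\le a$, $\|\sum\mathbb EX_i^2\|\le s$ and $\operatorname{Tr}\sum\mathbb EX_i^2\le sk$. Then, for $u>0$,*
$$\Pr\Big(\lambda_{\max}\big(\textstyle\sum X_i\big)>\sqrt{2su}+au/3\Big)\le\frac{ku}{e^u-u-1}.$$

The proposition extends to Hilbert–Schmidt operators on $\mathcal H$. Indeed, compression to increasing finite-dimensional subspaces preserves the hypotheses, and the corresponding events increase to the event for the full operator.

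**Lemma 1.** *Let $Y_i$ be independent positive operators with $A=\sum\mathbb EY_i$ and $\operatorname{Tr}A\le1$. Let $\lambda\ge1/N$ and $t=4\log N$. Suppose each $Y_i$ is either deterministic or satisfies $\|A_\lambda^{-1/2}Y_iA_\lambda^{-1/2}\|\le1/(16t)$. Then, with probability at least $1-4tN^{-3}$,*
$$\tfrac12A_\lambda\preceq\textstyle\sum_iY_i+\lambda I\preceq\tfrac32A_\lambda.$$

*Proof.* Take $X_i=\pm A_\lambda^{-1/2}(Y_i-\mathbb EY_i)A_\lambda^{-1/2}$, so that $\sum\mathbb EX_i^2\preceq A_\lambda^{-1}A/(16t)$. Apply Proposition 1 to both signs with $a=s=1/(16t)$, $k=1/\lambda$ and $u=t$. The deviation is $8^{-1/2}+1/48<1/2$. ∎

## B. Proof of Theorem 1

Set $q=\lceil3\log N\rceil$, $B=16q^5$ and $\beta=576q^8$.

### B.1. The Structure of One Cell

For $0\le u\le2q-1$, let
$$w_u=\frac1{36q}\sin^2\frac{\pi u}{2q}.$$
The alphabet is $\Sigma=\{1,\dots,2q-1\}\times\{\pm1\}\times[18]$. A letter $(u,\varepsilon,\cdot)$ has *type* $u$, *sign* $\varepsilon$ and probability $w_u$. These probabilities sum to one, because $\sum_u\sin^2(\pi u/2q)=q$. Also $w_u\ge1/(36q^3)$ for $u\ge1$.

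A random *word* $z\in\Sigma^B$ has independent letters. Define
$$\kappa(z,z')=\frac1B\sum_{a=1}^B\mathbf 1\{z_a=z_a'\},\qquad h(z)=\frac1B\sum_{a=1}^B\operatorname{sign}(z_a).$$

**Lemma 2.** *The integral operator of $\kappa$ has trace $1$ and rank at most $\beta$. The function $h$ lies in the span of eigenfunctions with eigenvalues at least $1/\beta$.*

*Proof.* The kernel $\kappa$ is an inner product of unit vectors in dimension $B|\Sigma|\le\beta$. Put $e_u(z)=\sum_a\operatorname{sign}(z_a)\mathbf 1\{z_a\text{ has type }u\}$. Letters are independent and each summand has mean zero, so
$$\mathbb E_{z'}\,\kappa(z,z')e_u(z')=(w_u/B)\,e_u(z).$$
Finally, $w_u/B\ge1/\beta$ and $h=B^{-1}\sum_ue_u$. ∎

The *profile* $\psi(z)=(\psi_{u,\varepsilon})$ counts the letters of each type and sign. Define the shift $\Delta_{u,\varepsilon}=\varepsilon(-1)^{u+1}$. There are $q$ odd types and $q-1$ even types, so
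$$\psi(z')=\psi(z)+\Delta\quad\Longrightarrow\quad h(z')=h(z)+2/B.\tag{6}$$

**Lemma 3.** *The law $\mathsf p$ of the profile satisfies $\sum_\psi\min\{\mathsf p(\psi),\mathsf p(\psi+\Delta)\}\ge1/2$.*

*Proof.* The shift preserves the totals $n_u=\psi_{u,+}+\psi_{u,-}$. Given these totals, the $\psi_{u,+}$ are independent $\mathrm{Bin}(n_u,1/2)$ variables. By unimodality, a unit shift changes such a law in TV by its largest atom, which is at most $(n_u+1)^{-1/2}$.

Each $n_u$ is binomial with $B$ trials and success probability at least $q^{-3}$, so $\mathbb E(n_u+1)^{-1}\le q^3/B$. The TV distance between $\mathsf p$ and its shift is therefore at most $2q\sqrt{q^3/B}=1/2$. ∎

For a fixed word $z$ and independent random words $Z_1,\dots,Z_s$, let $\mathsf P_z^s$ be the joint law of
$$\big(\kappa(z,Z_i)\big)_i,\qquad\big(\kappa(Z_i,Z_{i'})\big)_{i,i'},\qquad\big(h(Z_i)\big)_i.$$
This is what a processor observes when it holds $s$ points in the cell of the test point.

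**Lemma 4.** *If $s\le q$ and $\psi(z')=\psi(z)+\Delta$, then $\mathrm{TV}(\mathsf P_z^s,\mathsf P_{z'}^s)\le2^{-q}$.*

*Proof.* The observation is $B^{-1}\sum_aW_a$, where the integer vector $W_a$ lists
$$\mathbf 1\{z_a=Z_{i,a}\},\qquad\mathbf 1\{Z_{i,a}=Z_{i',a}\},\qquad\operatorname{sign}(Z_{i,a}).$$
The $W_a$ are independent. Products of measures below are convolutions, which are commutative and submultiplicative in $\ell^1$.

*Step 1: the law at one position is a polynomial.* Let $z_a$ have sign $\varepsilon$ and probability $w$. For $J\subset[s]$, the *pattern* of $(Z_{i,a})_{i\in J}$ is the partition of $J$ into classes of equal letters, with each class marked by its sign. Let $U_J$ be its law. Let $G_J$ be the sub-probability law of the pattern on the event that none of these letters equals $z_a$.

Splitting according to the set $I$ of letters that equal $z_a$ gives
$$G_J=U_J-\sum_{\emptyset\ne I\subset J}w^{|I|}\,\iota_{I,\varepsilon}(G_{J\setminus I}),$$
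where $\iota_{I,\varepsilon}$ adjoins the class $I$ with sign $\varepsilon$. This recursion defines $G_J$ as a polynomial in $w$. Its coefficients are signed measures that depend on $z_a$ only through $\varepsilon$.

For a polynomial with measure coefficients, put $\|\sum_kw^kH_k\|_*=\sum_k\tau^k\|H_k\|_1$ with $\tau=1/(3q)$. We have
$$\sum_{\emptyset\ne I\subset J}\tau^{|I|}\le e^{1/3}-1\le\tfrac12,$$
so induction on $|J|$ gives $\|G_J\|_*\le2$.

The law of $W_a$ is the sum over $I\subset[s]$ of $w^{|I|}$ times the image of $G_{[s]\setminus I}$ under a map determined by $I$ and $\varepsilon$. It is thus the value of a polynomial $F_\varepsilon(w)$ with $\|F_\varepsilon\|_*\le3$. The constant term $F_0$ is an image of $U_{[s]}$. It is a probability measure and does not depend on $\varepsilon$.

*Step 2: moment matching.* For $1\le k<q$, the quantity $w_u^k$ is a trigonometric polynomial of degree $k$ in $\pi u/q$. Its alternating sum over $u=0,\dots,2q-1$ vanishes, so
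$$\sum_{u\text{ odd}}w_u^k=\sum_{u\text{ even}}w_u^k\qquad(1\le k<q).\tag{7}$$
Each side has $q$ terms, and the even side includes $w_0=0$.

The product $\prod_{i=1}^qF_\varepsilon(v_i)$ is a symmetric polynomial in $v_1,\dots,v_q$. Its part of total degree less than $q$ is a function of the first $q-1$ power sums. By (7), this part takes the same value at the odd weights and at the even weights.

Every weight is at most $\tau/12$. At either set of weights, the remaining part therefore has $\ell^1$ norm at most $12^{-q}\|F_\varepsilon\|_*^q\le4^{-q}$. Define the probability measures
$$O_\varepsilon=\prod_{u\text{ odd}}F_\varepsilon(w_u),\qquad E_\varepsilon=\prod_{u\text{ even},\,u>0}F_\varepsilon(w_u).$$
We have shown that $\|O_\varepsilon-F_0E_\varepsilon\|_1\le2\cdot4^{-q}$.

*Step 3: comparison.* Collect the factors common to the two profiles into a probability measure $H$. The law of $\sum_aW_a$ is $HO_-E_+$ under $z$ and $HO_+E_-$ under $z'$. Both are within $2\cdot4^{-q}$ of $HF_0E_+E_-$ in $\ell^1$. Their TV distance is at most $2\cdot4^{-q}\le2^{-q}$. ∎

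### B.2. The Hard Problem

Put
$$\eta=\frac{\min\{1,Q\}}{2q\beta},\qquad\Lambda=\frac{64q}\eta=O(q^{10}).$$
We define levels $0,\dots,J$ with scales $T_l$ as follows.

- If $L<q$, let $J=L$ and $T_l=\Lambda^{1/\gamma}n^{\theta_l}T_\infty^{1-\theta_l}$.
- If $L\ge q$, let $J=0$ and $T_0=\Lambda^{1/\gamma}T_\infty$.

There are at most $q$ levels. Using (5) in the second case, we have
$$16n\le T_0\le\dots\le T_J\le2\Lambda^{1/\gamma}T,\qquad T_l=\Lambda T_\infty^\gamma T_{l-1}^{1-\gamma}\ge\Lambda mT_{l-1}^{1-\gamma}\quad(1\le l\le J).\tag{8}$$

Level $l$ has $k_l=\lceil\eta T_l^\gamma\rceil$ *cells*, each of probability $1/T_l$. Note that $64q\le k_l\le2\eta T_l^\gamma$. The cells have total mass at most $2q\eta<1$, and the remaining mass goes to an extra point $\circ$.

An input other than $\circ$ is a pair $(g,z)$ of a cell and an independent random word. Define
$$K\big((g,z),(g',z')\big)=\mathbf 1\{g=g'\}\,\kappa(z,z'),\qquad y=f_{\mathcal H}(g,z)=\delta h(z),$$
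where
$$\delta^2=\frac{R^2}{2q\eta\beta^2\,T_J^{2r+\gamma-1}}.$$
The kernel and the label vanish at $\circ$.

**Lemma 5.** *This problem belongs to $\mathcal P$.*

*Proof.* By Lemma 2, a cell of level $l$ contributes at most $\min\{\beta,1/(\lambda T_l)\}\le\beta(\lambda T_l)^{-\gamma}$ to $\mathcal N(\lambda)$. Hence $\mathcal N(\lambda)\le2q\eta\beta\lambda^{-\gamma}\le Q\lambda^{-\gamma}$.

On such a cell, $f_{\mathcal H}$ involves only eigenvalues at least $1/(\beta T_l)$. Since $|h|\le1$,
$$\|C^{-(r-1/2)}f_{\mathcal H}\|_{\mathcal H}^2\le\sum_l\frac{k_l}{T_l}\delta^2(\beta T_l)^{2r}\le2q\eta\beta^2\delta^2T_J^{2r+\gamma-1}=R^2.$$
Assumptions 1 and 2 hold because $y=f_{\mathcal H}(x)$. ∎

### B.3. Each Round Uncovers Only One Level

A set $S$ *touches* a cell if the cell contains $x_i$ for some $i\in S$.

**Lemma 6.** *For every $(m,L)$-protocol, with probability at least $3/4$, the set $S_L$ touches at most $k_J/4$ cells of level $J$.*

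*Proof.* If $L\ge q$, then $k_0\ge\eta\Lambda m\ge4m$ and the claim is immediate. Let $L<q$. By conditioning on the seed, we may assume that the protocol is deterministic.

Let $\mathcal E_0$ be the event that, for every $l$, each processor holds at most $k_l/4$ points of level $l$. Each such count has mean $nk_l/T_l\le k_l/16$. By (4) with $u=k_l/8$,
$$\Pr(\mathcal E_0^c)\le pq\,e^{-8q}\le1/8.$$
For $l\ge1$, let $\mathcal E_l$ be the event that $\mathcal E_{l-1}$ holds and $S_l$ touches at most $k_l/4$ cells of level $l$.

Fix a cell $g$ of level $l\ge1$. For a round $1\le a\le l$ and an index $i\in[N]$, let $\mathcal F_{a,i}$ be the event that:

- $\mathcal E_{l-1}$ holds;
- $S_{a-1}$ does not touch $g$;
- $i\in S_a\setminus S_{a-1}$ and $x_i$ lies in $g$.

We bound its probability by a switching argument. Take a sample $D\in\mathcal F_{a,i}$, and let $j$ be the processor holding $i$. At least $k_{a-1}/2$ cells $g'$ of level $a-1$ are untouched by $S_{a-1}$ and contain no point of processor $j$. For each such $g'$, form $D'$ by moving all points of processor $j$ in $g$ to $g'$, keeping their words. This operation has three properties.

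1. *It preserves $V(S_{a-1})$.* Labels depend only on words. The local kernel matrix is unchanged, because processor $j$ had no point in $g'$. No disclosed point lies in $g$ or $g'$, so all kernel values with disclosed points are unchanged. By induction over the rounds, the protocol selects the same $S_1,\dots,S_a$ on $D'$. In particular, $i\in S_a\setminus S_{a-1}$ on $D'$.
2. *The map $(D,g')\mapsto D'$ is injective.* The cell $g'$ is the cell of $x_i$ in $D'$. Moving the points of processor $j$ in that cell back to $g$ recovers $D$.
3. *It multiplies the probability of the sample by at least $T_l/T_{a-1}$.* At least one point moves, and each moved point contributes the factor $T_l/T_{a-1}\ge1$.

Summing over $(D,g')$ gives
$$\frac{k_{a-1}}2\cdot\frac{T_l}{T_{a-1}}\,\Pr(\mathcal F_{a,i})\le\Pr(i\in S_a\setminus S_{a-1}).$$
The right side sums over $(a,i)$ to at most $m$. Also $T_{a-1}/k_{a-1}\le T_{l-1}^{1-\gamma}/\eta$. Considering the first round in which $g$ is touched and using (8), we obtain
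$$\Pr(\mathcal E_{l-1},\ S_l\text{ touches }g)\le\frac{2mT_{l-1}^{1-\gamma}}{\eta T_l}\le\frac2{\eta\Lambda}=\frac1{32q}.$$
Markov's inequality gives $\Pr(\mathcal E_{l-1}\setminus\mathcal E_l)\le1/(8q)$. Hence $\Pr(\mathcal E_L^c)\le1/8+L/(8q)\le1/4$. ∎

### B.4. Completing the Proof

**The second term.** Fix a cell $g$ of level $J$, and let $u_g$ be the probability that $S_L$ does not touch it. Let $Y$ consist of the seed, the set of indices whose inputs lie in $g$, and all samples outside $g$. Let $s_j$ be the number of points of processor $j$ in $g$.

For a test point $(g,z)$, let $\Omega_j(z)$ record the labels of those $s_j$ points, their kernel matrix, and their kernel values with $(g,z)$. Given $Y$, the $\Omega_j(z)$ are independent with laws $\mathsf P_z^{s_j}$, up to the scaling of the labels by $\delta$.

Define $\Psi_z=\hat f(g,z)$ if $S_L$ does not touch $g$, and $\Psi_z=\bot$ otherwise. Then $\Psi_z$ is a function of $(Y,\Omega_1(z),\dots,\Omega_p(z))$, and *this function does not depend on $z$*. To see this, simulate the protocol. While $g$ is untouched, every kernel value between a point of $g$ and a disclosed point is zero, so the whole view is available. If an index in $g$ is selected, which can be read from $Y$, return $\bot$. Otherwise the prediction can be computed, since the test point has norm one and is orthogonal to all points outside $g$.

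Now let $\psi(z')=\psi(z)+\Delta$. Since $\mathbb Es_j\le1/16$, inequality (4) and Lemma 4 give
$$\mathrm{TV}(\Psi_z,\Psi_{z'})\le\Pr(\max_js_j>q)+p2^{-q}\le p\,(e^{1-q}+2^{-q})\le1/16.$$
By (6), the target at $(g,z')$ exceeds the target at $(g,z)$ by $2\delta/B$. If $y_0$ is their midpoint, then
$$\Pr(\Psi_z\ne\bot,\ \Psi_z\ge y_0)+\Pr(\Psi_{z'}\ne\bot,\ \Psi_{z'}<y_0)\ge u_g-1/16.$$
Writing $\ell(x)=\mathbb E(\hat f(x)-f_{\mathcal H}(x))^2$, we conclude that
$$\ell(g,z)+\ell(g,z')\ge(\delta/B)^2(u_g-1/16)_+.$$

Average this inequality over words with profiles $\psi$ and $\psi+\Delta$. Multiply by $\min\{\mathsf p(\psi),\mathsf p(\psi+\Delta)\}$ and sum over $\psi$. The left side becomes at most $2\mathbb E_z\ell(g,z)$, so Lemma 3 gives
$$\mathbb E_z\ell(g,z)\ge\frac{\delta^2}{4B^2}(u_g-1/16).$$
By Lemma 6, the average of $u_g$ over level $J$ is at least $9/16$. Therefore
$$\mathbb E\|\hat f-f_{\mathcal H}\|_\rho^2\ge\frac{k_J}{T_J}\cdot\frac{\delta^2}{8B^2}\ge\frac{R^2\,T_J^{-2r}}{16q\beta^2B^2}.$$
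Here $q\beta^2B^2=O(q^{27})$, and $T_J^{2r}=O(q^{20/\gamma}T^{2r})$ by (8). This proves the second term.

**The first term.** This is the classical statistical bound. We include the argument so that every $r$ and $\gamma$ in our range is covered.

Take $k=\lfloor\min\{1,Q\}\lambda_*^{-\gamma}\rfloor$ atoms of mass $\lambda_*$ with orthonormal features. Put the remaining mass on a point with zero feature and zero label. Then $\mathcal N(\lambda)\le k(\lambda_*/\lambda)^\gamma\le Q\lambda^{-\gamma}$.

On the atoms, let $y=\pm y_1$ with $y_1=\min\{b,\sigma\}/2$. Give each atom conditional mean $+\delta_1$ or $-\delta_1$, where
$$\delta_1^2=\frac{c_1}{N\lambda_*},\qquad c_1=\min\{R^2,y_1^2/12\}.$$
Assumptions 1 and 2 hold, since $|y-f_{\mathcal H}(x)|\le2y_1$. Assumption 4 holds, since $k\delta_1^2\lambda_*^{1-2r}\le c_1$.

Flipping one sign changes the law of the sample by a Kullback–Leibler divergence of at most $6N\lambda_*\delta_1^2/y_1^2\le1/2$, hence by TV at most $1/2$. Under uniformly random signs, every estimator therefore gets each sign wrong with probability at least $1/4$. This is Assouad's argument (Tsybakov, 2009). The risk is at least $k\lambda_*\delta_1^2/4\ge cN^{-2r/(2r+\gamma)}$.

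The larger of the two lower bounds is at least half their sum. ∎

## C. Proof of Theorem 2

By (5), replacing $L$ with $\min\{L,\lceil\log N\rceil\}$ changes $T$ by at most a factor of two. So assume $L\le\lceil\log N\rceil$. The assumptions give
$$\mathbb E[(y-f_{\mathcal H}(x))K_x]=0,\qquad\mathbb E[(y-f_{\mathcal H}(x))^2\mid x]\le\sigma^2,\qquad|f_{\mathcal H}(x)|\le\|f_{\mathcal H}\|_{\mathcal H}\le R.\tag{9}$$

### C.1. The Local Case

The next lemma is a standard calculation for averaged stochastic gradients (Bach & Moulines, 2013; Dieuleveut & Bach, 2016; see Lin & Cevher, 2018, for distributed versions).

**Lemma 7.** *In the local case, $\mathbb E\|\hat f-f_{\mathcal H}\|_\rho^2\le R^2\lambda^{2r}+4(R+\sigma)^2\mathcal N(\lambda)/N$.*

*Proof.* Put $\alpha=1/(n\lambda)\le1/2$, $s=(R+\sigma)^2$ and $e_i=f_i-f_{\mathcal H}$. Then
$$e_i=(I-\alpha C)e_{i-1}+\alpha\xi_i,\qquad\xi_i=Ce_{i-1}-(f_{i-1}(x_i)-y_i)K_{x_i}.$$
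By (9), the $\xi_i$ are martingale differences. Thus $\mathbb Ee_i=-(I-\alpha C)^if_{\mathcal H}$, and $|\mathbb Ee_i(x)|\le R$.

We show by induction that $\operatorname{Cov}(e_i)\preceq sI$. If this holds up to $i-1$, then $\mathbb E[(f_{i-1}(x_i)-y_i)^2\mid x_i]\le2s$, so $\mathbb E\,\xi_i\otimes\xi_i\preceq2sC$. It follows that
$$\operatorname{Cov}(e_i)\preceq2s\alpha^2\sum_{k\ge0}(I-\alpha C)^{2k}C\preceq2s\alpha I\preceq sI.$$

Let $\bar f=n^{-1}\sum_{i=1}^nf_i$. Its bias in $\|\cdot\|_\rho$ is at most $R\sup_{u>0}u^r\min\{1,\lambda/u\}\le R\lambda^r$. Moreover,
$$\bar f-\mathbb E\bar f=\frac\alpha n\sum_{k=1}^n\sum_{i=k}^n(I-\alpha C)^{i-k}\xi_k,$$
so its variance is at most
$$\frac{2s}n\operatorname{Tr}\big[(I-(I-\alpha C)^n)^2\big]\le\frac{4s}n\mathcal N(\lambda).$$
The last step uses $1-(1-\alpha u)^n\le\min\{1,u/\lambda\}\le2u/(u+\lambda)$. Averaging $p$ independent copies divides the variance by $p$. ∎

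### C.2. Selection of the Centers

**Lemma 8.** *In the Nyström case, with probability at least $1-1/N$, the algorithm does not stop early and, for $\lambda=\lambda_L$ and $G=C_N+\lambda I$,*
$$\tfrac12C_\lambda\preceq G\preceq\tfrac32C_\lambda,\qquad\tfrac12G\preceq\hat C_L+\lambda I\preceq\tfrac32G.\tag{10}$$

*Proof.* In this case $\mu\ge n^\gamma\ge1$ and $\lambda_0=16t/n$. The sequence $\lambda_l$ is nonincreasing and satisfies
$$\lambda_{l-1}^{1-\gamma}/\lambda_l\le\mu.\tag{11}$$
If $\lambda_{l-1}>\lambda_*$, inequality (11) follows directly from the definition. Otherwise it follows from $\lambda_l=\lambda_{l-1}\ge\mu^{-1/\gamma}$.

Apply Lemma 1 to each $C^{(j)}$ at $\lambda_0$, and to $C_N$ at $\lambda_*$. The latter is allowed because $N\lambda_*\ge16t$. Outside an event of probability $4t(p+1)N^{-3}$,
$$\tfrac12C_{\lambda_0}\preceq C^{(j)}+\lambda_0I\preceq\tfrac32C_{\lambda_0},\qquad\tfrac12C_{\lambda'}\preceq C_N+\lambda'I\preceq\tfrac32C_{\lambda'}\quad\text{for all }\lambda'\ge\lambda_*.\tag{12}$$
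The variables $\lambda_l\langle K_{x_i},C_{\lambda_l}^{-1}K_{x_i}\rangle$ lie in $[0,1]$. By (4), outside an event of probability $LN^{-4}$, for all $l<L$,
$$\frac1N\sum_i\langle K_{x_i},C_{\lambda_l}^{-1}K_{x_i}\rangle\le2\mathcal N(\lambda_l)+\frac t{N\lambda_l}\le(2Q+1)\lambda_l^{-\gamma}.\tag{13}$$

Fix data satisfying (12) and (13), and condition on the rounds before $l$. Suppose that every operator $A$ used in round $l$ satisfies
$$\tfrac13(C_N+\lambda_{l-1}I)\preceq A_{\lambda_{l-1}}\preceq3(C_N+\lambda_{l-1}I).\tag{14}$$
For $l=1$ this follows from (12). From (14),
$$(C_N+\lambda_lI)^{-1}\preceq3\frac{\lambda_{l-1}}{\lambda_l}A_{\lambda_{l-1}}^{-1}.$$
The summands of $\hat C_l$ are independent with total mean $C_N$. By the last display, those with $0<\pi_{l,i}<1$ satisfy the norm bound in Lemma 1, and the others are deterministic. Thus, except with probability $4tN^{-3}$,
$$\tfrac12(C_N+\lambda_lI)\preceq\hat C_l+\lambda_lI\preceq\tfrac32(C_N+\lambda_lI).$$
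This gives (14) for the next round and, at $l=L$, the second part of (10).

By (12) and (14), $A_{\lambda_{l-1}}^{-1}\preceq6C_{\lambda_{l-1}}^{-1}$. Together with (11) and (13), this gives $\sum_i\pi_{l,i}\le288(2Q+1)t\mu$. By (4), except with probability $N^{-4}$,
$$|I_l|\le577(2Q+1)t\mu=m/L.$$
The failure probabilities sum to at most $4t(p+1+3L)N^{-3}\le1/N$. ∎

### C.3. Error Decomposition in the Nyström Case

The approximation step below follows Rudi et al. (2015). Let $\zeta=v-C_Nf_{\mathcal H}$.

**Lemma 9.** *On the event of Lemma 8,*
$$\|f^M-f_{\mathcal H}\|_\rho^2\le c'\Big(\lambda^{2r}+\|C_\lambda^{-1/2}\zeta\|_{\mathcal H}^2+N^{-2}\textstyle\sum_iy_i^2\Big).$$

*Proof.* Write $\|f\|_G=\|G^{1/2}f\|_{\mathcal H}$, so that $\|f\|_\rho\le\sqrt2\|f\|_G$. Let $f_D=G^{-1}v$ and $f_\lambda=C_\lambda^{-1}Cf_{\mathcal H}$. The Nyström estimator $\tilde f$ is the $G$-orthogonal projection of $f_D$ onto $\operatorname{ran}P$. Comparing it with $Pf_\lambda$ gives
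$$\|f^M-f_\lambda\|_G\le\|f^M-\tilde f\|_G+\|(I-P)f_\lambda\|_G+2\|f_D-f_\lambda\|_G.$$

*Regularization error.* Assumption 4 gives $\|C_\lambda^{1/2}(f_\lambda-f_{\mathcal H})\|_{\mathcal H}\le R\lambda^r$.

*Sample error.* We have $G(f_\lambda-f_D)=(C_N-C)(f_\lambda-f_{\mathcal H})-\zeta$. By (10),
$$\|f_D-f_\lambda\|_G\le R\lambda^r+\sqrt2\,\|C_\lambda^{-1/2}\zeta\|_{\mathcal H}.$$

*Nyström error.* Since $\hat C_L(I-P)=0$, (10) gives $\|G^{1/2}(I-P)\|^2\le2\lambda$ and $\|(I-P)C^{1/2}\|^2\le4\lambda$. The Cordes inequality states that $\|A^sH^s\|\le\|AH\|^s$ for positive operators $A,H$ and $s\in[0,1]$. It yields $\|(I-P)C^{r-1/2}\|\le(4\lambda)^{r-1/2}$. Hence $\|(I-P)f_\lambda\|_G\le2\sqrt2R\lambda^r$.

*Iteration error.* By (10), the error operator of (3) on $\operatorname{ran}P$ is $G$-self-adjoint with spectrum in $[0,2/3]$. Also $\|\tilde f\|_G^2\le\|f_D\|_G^2\le N^{-1}\sum_iy_i^2$. Since $(2/3)^{2M}\le1/N$, we get $\|f^M-\tilde f\|_G^2\le N^{-2}\sum_iy_i^2$.

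Combining the four bounds proves the lemma. ∎

### C.4. Completing the Proof

By (9), $\mathbb E\|C_\lambda^{-1/2}\zeta\|_{\mathcal H}^2\le\sigma^2\mathcal N(\lambda)/N$ and $\mathbb Ey^2\le(R+\sigma)^2$. Clipping does not increase the error, and it bounds the squared error by $4R^2$ on the failure event of Lemma 8. In both cases $\lambda\ge\lambda_*$, so Lemmas 7–9 give
$$\mathbb E\|\hat f-f_{\mathcal H}\|_\rho^2=O\big(\lambda^{2r}+\mathcal N(\lambda)/N+1/N\big)=O(\lambda^{2r}).$$

It remains to bound $\lambda$, using $m/\mu=O(\log^2N)$.

- If $n\ge1/\lambda_*$, which means $p\le p_*$, then $\lambda\le2\lambda_*$.
- If $\mu<n^\gamma$, then $T\le T_\infty\le n(m/\mu)^{1/\gamma}$. Hence $\lambda\le\lambda_*+2(m/\mu)^{1/\gamma}/T$.
- In the Nyström case, $T=n^\theta m^{(1-\theta)/\gamma}$. Hence $\lambda\le\lambda_*+16t(m/\mu)^{1/\gamma}/T$.

In every case $\lambda=O\big(\lambda_*+(\log N)^{1+2/\gamma}/T\big)$. ∎

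## D. Proofs of the Corollaries

*Proof of Corollary 1.* By (1) and (2),
$$\lambda_*T=\max\Big\{\frac{p_*}p,\ \Big(\frac m{m_L}\Big)^{(1-\theta)/\gamma}\Big\},$$
and $(1-\theta)/\gamma\ge1$. In case (a), $\lambda_*T\ge(\log N)^{1+2/\gamma}$ and Theorem 2 applies. In case (b), $\lambda_*T\le N^{-\epsilon}$ and Theorem 1 applies. ∎

*Proof of Corollary 2.* If $L\ge L_*$, then $\theta\le\log\log N/\log N$. Since $\gamma\le1-\theta$ and $p/p_*\le N$,
$$m_L\le N^{\gamma/(2r+\gamma)}N^\theta\le N^{\gamma/(2r+\gamma)}\log N.$$
Corollary 1(a) gives the optimal rate.

Conversely, $\lambda_*n\le N^{-\epsilon}$ and $\lambda_*T_\infty\le(2\log^aN)^{1/\gamma}$. By (2),
$$\lambda_*T\le N^{-\epsilon\theta}(2\log^aN)^{1/\gamma}.$$
Theorem 1 and the assumed error bound force $N^{2r\epsilon\theta}\le(\log N)^{O(1)}$. Hence $(1-\gamma)^L=O(\log\log N/\log N)$, which is $L\ge L_*-O(1)$. ∎
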